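\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathcal{S}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cond}{\,|\,}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{A Sharp $L^\infty$ Analysis of the Barron Space with Application to Reinforcement Learning in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
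\maketitle

\begin{abstract}
Error bounds for reinforcement learning with two-layer neural networks are commonly stated in $L^2$, for finitely many actions and under a concentration assumption, because $L^\infty$ estimates are expected to cost $\epsilon^{-d}$ samples. We determine their cost in the Barron space of ReLU networks without bias on the sphere $\Sp$. Up to a factor polynomial in $d$ and $1/\epsilon$, the number of samples needed for uniform accuracy $\epsilon$ on the unit ball of this space is
\[
e^{\tau\arctan(d/\tau)}\,(1+\tau^2/d^2)^{d/2},\qquad \tau=\frac{\beta}{2\epsilon},
\]
where $\beta=0.2801\ldots$ is Bernstein's constant. The formula holds for noisy adaptive queries, for exact deterministic queries, and for the dimension of the best approximating subspace. In particular, the optimal error from $n$ samples is $(1+o(1))\pi\beta/(4\ln n)$ when $\ln d\ll\ln n\ll d$. We apply the result to Markov decision processes whose transition densities have bounded Barron norm, with high-dimensional actions and no concentration assumption. The norm bound is always at least $B_0\sim\sqrt{2\pi d}$. For fixed horizon, reward norm and accuracy, the sample complexity is polynomial in $d$ when the bound equals $B_0$, and is $\exp(\Theta(\sqrt d))$ when it is any larger constant multiple of $B_0$.
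\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a function fitted under one distribution is used under others, and it is maximized over the actions. An $L^\infty$ estimate takes care of both issues at once. When only an $L^2$ estimate is available, one usually assumes that the action space is finite and that the sampling distribution covers the distributions of all policies.

Long, Han and E \cite{LHE} take the second route and analyze fitted Q-iteration with kernels and two-layer neural networks. In their neural network setting, the rewards and transition densities belong to the Barron space $\cB$ of ReLU networks without bias on $\Sp$. They set $L^\infty$ estimates aside for the following reason. The unit ball of $\cB$ contains the unit ball of a reproducing kernel Hilbert space (RKHS) whose eigenvalues decay slowly, and so the $L^\infty$ error cannot decay faster than $n^{-O(1/d)}$. The same consideration leads them to exclude high-dimensional actions.

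The kernel in this argument has trace $1/(2d)$. The resulting lower bound is therefore below $(2d)^{-1/2}$ for every $n$, and it gives no information about coarser accuracies. It also comes with no matching upper bound. This paper asks how many samples an $L^\infty$ estimate in $\cB$ requires, jointly in $d$ and $\epsilon$, and what the answer means for the decision processes of \cite{LHE}.

The answer has a closed form. Define
\begin{equation}\label{eq:L}
L_d(\tau)=\tau\arctan\frac d\tau+\frac d2\ln\Big(1+\frac{\tau^2}{d^2}\Big)=\int_0^\tau\arctan\frac ds\rmd s .
\end{equation}
We prove that the sample complexity $n(\epsilon,d)$ satisfies
\[
\ln n(\epsilon,d)=L_d\Big(\frac{\beta}{2\epsilon}\Big)+O\Big(\ln\frac d\epsilon\Big)
\]
uniformly in $d\ge3$ and small $\epsilon$, where $\beta$ is the constant that governs the best polynomial approximation of $|x|$. For a fixed accuracy, $O(d^2\ln d)$ uniformly distributed noisy samples suffice. Growth of the form $\epsilon^{-d}$ does occur, but it begins only at $\epsilon\approx1/d$.

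In RL the natural scale turns out to lie between these two regimes. Transition densities integrate to the constant function $1$, whose Barron norm is $B_0\sim\sqrt{2\pi d}$. A constant accuracy for the Q-function thus corresponds to a relative accuracy of order $d^{-1/2}$ or finer. When the densities have norm $O(B_0)$, we show that fitted Q-iteration with uniform sampling finds a policy that is near-optimal from every state with $\exp(O(\sqrt d))$ samples. The action space may be a high-dimensional sphere, and no concentration assumption is used. We also show that this order cannot be improved once the norm bound exceeds $B_0$ by a constant factor.

The main step is to decide how rapidly a bounded function of $t=u\cdot\omega$ can oscillate near the kink of the ReLU when its Gegenbauer coefficients have a given size. We answer this in the Mercator coordinate $w=\artanh t$. In that coordinate a weighted sum of squares of the coefficients is given exactly by a Fourier multiplier, whose symbol is $e^{L_d(|\xi|)}$ up to powers of $|\xi|$. The problem then reduces to approximating $|w|$ by band-limited functions. Both the estimator and the hard instances come from this identity, which is why the two bounds have the same exponent.

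\textbf{Related Literature.} The lower bound in \cite{LHE} is an application of the eigenvalue bound of \cite{KWW}. Its consequences for RL are developed in \cite{LH1,LH2}. Chen, Long and Wu \cite{CLW} bound the $L^\infty$ learning error in an RKHS by spectral tails. They work with the gap between the $L^\infty$ and $L^2$ norms and with its dual approximation problem. We follow this general scheme, which goes back to the modulus of continuity of \cite{DL}, but for the Barron ball the dual problem is posed in the uniform norm and is not solved by a spectral tail. Polynomial $L^\infty$ bounds for Gaussian random fields are proved in \cite{DM}.

For neural network classes, the $L^2$ widths are studied in \cite{SX,WL}, and limitations of random features in \cite{YS}. Voigtlaender \cite{Voi} finds the order in $n$ of the sampling numbers of Fourier-analytic Barron spaces on the cube, including the $L^\infty$ case, with constants that depend on $d$. These results do not identify the joint dependence on $d$ and $\epsilon$ of uniform estimation in $\cB$, and we know of no earlier result that does. Polynomial guarantees for RL under coverability or $\ell^1$ bounds \cite{XFBJK,GMR} concern the value under a fixed initial distribution and depend on a coverage coefficient or on the number of actions. Ours hold at every state and allow a continuum of actions.

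Several of our tools are borrowed. Bernstein's constant appears in the minimax risk for a nonsmooth functional in \cite{CL}, through the duality between best approximation and moment matching. An exponential dependence on $1/\epsilon$ is known for recovering a measure on an interval from perturbed moments \cite{KV,JMSS}; formally, the limit $d=\infty$ of our extremal problem is of that type. Poisson smoothing is a standard way to invert the cosine transform \cite{BL,Gro}. The identity behind Lemma~\ref{lem:mercator} is the zonal case of the conformal invariance of the critical Sobolev energy on the sphere \cite{Bec}, and it is related to the Fourier transforms of Jacobi polynomials in \cite{Koe}. We give a direct proof of it.

\textbf{Notation.} Throughout, $d\ge3$ and $\nu$ is the uniform distribution on $\Sp$. For functions on $\Sp$, $\|\cdot\|_2$ is the norm of $L^2(\nu)$. The total variation of a signed measure is $\|\mu\|$. We write $\sigma(t)=\max\{t,0\}$, $[H]=\{1,\dots,H\}$ and $\mathcal K_mf=\min\{\max\{f,0\},m\}$. The Fourier transform on $\bR$ is $\hat v(\xi)=\int v(w)e^{-i\xi w}\rmd w$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

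\section{Background}

We first recall the Barron space and the facts about spherical harmonics that we need. We then describe the decision processes.

\subsection{Barron Space and Spherical Harmonics}

For a finite signed measure $\mu$ on $\Sp$, let $f_\mu(x)=\int\sigma(\omega\cdot x)\rmd\mu(\omega)$. The Barron space $\cB$ \cite{Bach,EMW}, in the form used in \cite{LHE}, consists of these functions on $\Sp$, with
\[
\|f\|_\cB=\min\{\|\mu\|:\ f_\mu=f\}.
\]
Its unit ball $\cB_1$ is convex and compact in $C(\Sp)$, and its elements are $1$-Lipschitz.

Let $t=u\cdot x$, where $u\in\Sp$ is fixed and $x\sim\nu$. The Gegenbauer polynomials $P_l$ are normalized by $P_l(1)=1$, so that $|P_l|\le1$ on $[-1,1]$. They satisfy (see \cite[Chapter 3]{Gro})
\begin{align}
\EE[P_j(t)P_l(t)]&=\delta_{jl}/N_l, & N_l&=(2l+d-2)\frac{(l+d-3)!}{(d-2)!\,l!},\notag\\
(1-t^2)P_l'(t)&=\gamma_l\,(P_{l-1}(t)-P_{l+1}(t)), & \gamma_l&=\frac{l(l+d-2)}{2l+d-2}\in\Big[\frac l2,\,l\Big].\label{eq:rec}
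\end{align}
By the Funk--Hecke formula, every spherical harmonic $Y$ of degree $l$, such as $x\mapsto P_l(u\cdot x)$, satisfies
\begin{equation}\label{eq:FH}
\int\sigma(\omega\cdot x)Y(x)\rmd\nu(x)=\lambda_lY(\omega),\qquad \lambda_l=\EE[\sigma(t)P_l(t)].
\end{equation}
These multipliers are known \cite{Bach,Gro}. We have $\lambda_1=1/(2d)$, $\lambda_l=0$ for odd $l\ge3$, and
\[
\lambda_0=\frac{\Gamma(d/2)}{2\sqrt\pi\,\Gamma((d+1)/2)},\qquad \lambda_{l+2}=-\frac{l-1}{l+d+1}\,\lambda_l\quad\text{for even }l\ge0 .
\]
Since $\int f_\mu\rmd\nu=\lambda_0\,\mu(\Sp)$ and $f_\nu=\lambda_0$, the norm of the constant function is
\begin{equation}\label{eq:B0}
B_0:=\|1\|_\cB=1/\lambda_0\in\big[\sqrt{2\pi(d-1)},\sqrt{2\pi d}\,\big].
\end{equation}
This representation of the constant is standard; see for example \cite{EW}.

Put $s_l=\lambda_l^2N_l$. The formulas above show that $s_0$, $s_1$ and $s_2$ lie in $[c/d,C/d]$. For even $l\ge2$ they give
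\[
\frac{s_{l+2}}{s_l}=\frac{(l-1)^2}{(l+1)(l+2)}\cdot\frac{(l+d-1)(l+d-2)}{(l+d+1)^2}\cdot\frac{2l+d+2}{2l+d-2}.
\]
The first factor is $1-5/l+O(l^{-2})$. The second lies between the first and $1$, and the third lies between $1$ and $1+2/l$. Hence
\begin{equation}\label{eq:s}
c\,(1+l)^{-5}\le d\,s_l\le C(1+l)^{-3/2}\qquad\text{whenever }\lambda_l\ne0 .
\end{equation}

Finally, Bernstein's constant is
\begin{equation}\label{eq:beta}
\beta=\inf\Big\{\sup_{w\in\bR}\big||w|-F(w)\big|:\ F\text{ entire of exponential type at most }1\Big\}.
\end{equation}
It is also the limit of $m$ times the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $m$ (see \cite{Lub}). Its value is $0.2801694\ldots$ \cite{VC}.

\subsection{Markov Decision Processes}

Let $(\bS,\bA,H,\bP,r)$ be an episodic Markov decision process (MDP) with deterministic rewards $r_h(x,a)\in[0,1]$. A policy is a sequence $\pi=\{\pi_h(\,\cdot\cond x)\}_{h=1}^H$ of distributions on $\bA$. We write $V_h^\pi$ for its value function, $V_h^*$ and $Q_h^*$ for the optimal value function and Q-function, and
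\[
(\bP_hV)(x,a)=\int V(x')\,\bP_h(\mathrm dx'\cond x,a),\qquad \mathcal T_hV=r_h+\bP_hV .
\]
A query $(x,a,h)$ to the simulator returns $r_h(x,a)$ and an independent sample from $\bP_h(\,\cdot\cond x,a)$. A policy is \emph{$\epsilon$-optimal at $x$} if $V_1^*(x)-V_1^\pi(x)\le\epsilon$.

We treat two settings. In each, a state-action pair is encoded by a point $z\in\Sp$ and an index $j\in[J]$.
\begin{enumerate}
\item[(F)] \emph{Finite actions.} Here $\bS=\Sp$, $\bA=[J]$ and $(z,j)=(x,a)$.
\item[(C)] \emph{Continuous actions.} Here $\bS$ is the closed unit ball of $\bR^{d_1}$ and $\bA=\mathbb S^{d_2-1}$, with $d_1\ge1$, $d_2\ge3$ and $d=d_1+d_2$. We take $J=1$ and $z=(x,\sqrt{1-\|x\|^2}\,a)$.
\end{enumerate}

\begin{assu}[Barron]\label{assu}
For every $h$ and $j$ there are a probability distribution $\rho_{h,j}$ on $\bS$ and measurable functions $r_{h,j}$ and $p_{h,j}$ such that
\[
r_h(x,a)=r_{h,j}(z),\qquad \bP_h(\mathrm dx'\cond x,a)=p_{h,j}(z,x')\,\rho_{h,j}(\mathrm dx'),
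\]
where $\|r_{h,j}\|_\cB\le B_r$ and $\|p_{h,j}(\,\cdot\,,x')\|_\cB\le B_p$ for all $x'$.
\end{assu}

\begin{rem}
In setting (F) this is Assumption 1 (Barron) of \cite{LHE}. Since $\cB_1$ is closed and convex, every bounded measurable $V$ satisfies
\begin{equation}\label{eq:backup}
\|(\bP_hV)(\,\cdot\,,j)\|_\cB\le B_p\int|V|\rmd\rho_{h,j},
\end{equation}
where $\bP_hV$ is regarded as a function of $(z,j)$. For $0\le V\le H$, the Barron norm of $(\mathcal T_hV)(\,\cdot\,,j)$ is therefore at most $R:=B_r+HB_p$.
\end{rem}

\section{Uniform Estimation, Fitted Q-iteration and Main Results}

We state the result for function estimation first, together with the estimator that attains it. We then use that estimator inside fitted Q-iteration.

\subsection{$L^\infty$ Estimation in the Barron Space}

We consider three measures of complexity.
\begin{itemize}
\item $n_{\rm noisy}(\epsilon,d)$ is the least $n$ such that some algorithm returns $\hat f$ with $\|\hat f-f\|_\infty\le\epsilon$ with probability at least $3/4$, for every $f\in\cB_1$. The algorithm observes $f(x_i)+\zeta_i$ for $i\le n$, with independent standard normal $\zeta_i$. It may be adaptive and randomized.
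\item $n_{\rm exact}(\epsilon,d)$ is the least $n$ such that some deterministic, possibly adaptive, algorithm attains $\|\hat f-f\|_\infty\le\epsilon$ for every $f\in\cB_1$ from $n$ exact values of $f$.
\item $n_{\rm lin}(\epsilon,d)$ is the least dimension of a subspace of $C(\Sp)$ that is within uniform distance $\epsilon$ of every $f\in\cB_1$.
\end{itemize}

\begin{thm}\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ such that, for all $d\ge3$ and $0<\epsilon\le\epsilon_0$, each $n\in\{n_{\rm noisy},n_{\rm exact},n_{\rm lin}\}$ satisfies
\[
c\,\epsilon^{14}\;\le\;\frac{n(\epsilon,d)}{\exp L_d\big(\frac{\beta}{2\epsilon}\big)}\;\le\; C\,\epsilon^{-28}\,d^2\ln d .
\]
The upper bound is attained by a linear estimator based on independent uniform points and, for $n_{\rm lin}$, by the span of neurons with independent uniform weights.
\end{thm}

\begin{rem}
We have $\frac\pi2\tau-\frac{\tau^2}{2d}\le L_d(\tau)\le\frac\pi2\tau$, and $L_d(\tau)=d\ln(e\tau/d)+O(d^3/\tau^2)$ for $\tau\ge d$. Let $\epsilon_n$ be the best accuracy attainable with a given $n$, in any of the three senses. As $d\to\infty$, Theorem~\ref{thm:main} gives
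\[
\epsilon_n=(1+o(1))\times
\begin{cases}
\dfrac{\pi\beta}{4\ln n}&\text{if }\ln d\ll\ln n\ll d,\\[3mm]
\dfrac{e\beta}{2d}\,n^{-1/d}&\text{if }d\ll\ln n\ll d^2 .
\end{cases}
\]
Formula \eqref{eq:L} describes the transition between the two. We have not optimized the powers of $\epsilon$, and for small $d$ they dominate the main term.
\end{rem}

\begin{rem}
The absence of a bias term is essential. The neuron $\sigma(u\cdot x-\frac12)$ has height $\frac12$ and vanishes outside a cap of measure at most $e^{-d/8}$. With biases, a constant accuracy already requires $e^{\Omega(d)}$ samples.
\end{rem}

The upper bound is a consequence of the next proposition.

\begin{prop}\label{prop:upper}
Let $\tau\ge1$.
\begin{enumerate}[(i)]
\item Every $f\in\cB$ satisfies
\begin{equation}\label{eq:interp}
\|f\|_\infty\le\Big(\frac\beta{2\tau}+\frac C{\tau^2}\Big)\|f\|_\cB+C\sqrt d\,\tau^{12}e^{L_d(\tau)/2}\,\|f\|_2 .
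\end{equation}
\item Let $\delta\in(0,1)$ and $n\ge Cd^2\tau^{28}e^{L_d(\tau)}\ln(d/\delta)$. Let $x_1,\dots,x_n$ be independent with law $\nu$. Suppose that, given these points, $\zeta_1,\dots,\zeta_n$ are independent, centered and sub-Gaussian with variance proxy $s^2$. There are piecewise constant functions $c_i$ on $\Sp$, depending only on $(x_i,n,d,\tau)$, such that with probability at least $1-\delta$,
\[
\Big\|\sum_{i=1}^n(f(x_i)+\zeta_i)\,c_i-f\Big\|_\infty\le\Big(\frac\beta{2\tau}+\frac C{\tau^2}\Big)\|f\|_\cB+\frac s{\tau^2}\qquad\text{for all }f\in\cB .
\]
\end{enumerate}
\end{prop}

\begin{rem}
Inequality \eqref{eq:interp} applies to the error of any method that controls the Barron norm of its output, such as norm-constrained least squares. If the error has bounded Barron norm and $L^2$ norm $\delta/\sqrt d$ with $\delta\le\frac12$, then its $L^\infty$ norm is $O(1/\ln(1/\delta))$, uniformly in $d$. Proposition~\ref{prop:hard} below shows that \eqref{eq:interp} is sharp up to the polynomial factor and the term $C/\tau^2$.
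\end{rem}

\subsection{Fitted Q-iteration without a Concentration Assumption}

Algorithm~1 is fitted Q-iteration \cite{EGW,LHE} with the regression step performed by Proposition~\ref{prop:upper}(ii). Each $Q_h$ takes finitely many values on semialgebraic sets, so the maximum over $a$ is attained and a measurable greedy policy exists.

\begin{algorithm}[ht]
\caption{Fitted Q-Iteration with Uniform Sampling}
\KwIn{simulator, parameter $\tau\ge1$, sample size $n$. Set $V_{H+1}=0$.}
\For{$h=H,H-1,\dots,1$}{
\For{$j\in[J]$}{
Draw $z_1,\dots,z_n$ independently from $\nu$ and form the functions $c_1,\dots,c_n$\;
Query the pair encoded by $(z_i,j)$ at step $h$ to get a reward $r_i$ and a state $x_i'$\;
Set $Q_h(\,\cdot\,,j)=\mathcal K_{H-h+1}\sum_{i=1}^n(r_i+V_{h+1}(x_i'))\,c_i$\;
}
Set $V_h(x)=\max_{a\in\bA}Q_h(x,a)$\;
}
\KwOut{a policy $\hat\pi$ that is greedy for $\{Q_h\}_{h=1}^H$.}
\end{algorithm}

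\begin{thm}\label{thm:rlupper}
Let Assumption~\ref{assu} hold in setting (F) or (C), and let $0<\epsilon\le H$ and $\delta\in(0,1)$. For suitable $\tau$ and $n$, Algorithm~1 makes at most
\[
CHJd^2\Big(\frac{HR}\epsilon\Big)^{28}\ln\Big(\frac{dHJ}\delta\Big)\exp L_d\Big(\frac{\beta HR}\epsilon\Big)
\]
queries, and with probability at least $1-\delta$ its output is $\epsilon$-optimal at every state.
\end{thm}

\begin{thm}\label{thm:rllower}
There are absolute constants $c,c_0>0$ with the following property. Let $H\ge6$, $B_r\ge1$, $\Delta:=B_p-B_0\ge4$ and $0<\epsilon\le cH$. Consider an adaptive randomized algorithm that makes at most $N\ge1$ queries and succeeds with probability at least $3/4$ on every MDP satisfying Assumption~\ref{assu}.
\begin{enumerate}[(i)]
\item In setting (C), let success mean $\epsilon$-optimality at the single state $x=0$. Then
\[
N\ge c\,\tau^{-12}e^{L_{d_2}(\tau)},\qquad\tau=c_0H^2\Delta/\epsilon .
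\]
\item In setting (F) with two actions, let success mean $\epsilon$-optimality at every state. Then
\[
N\ge c\,\tau^{-12}e^{L_d(\tau)},\qquad\tau=c_0H\Delta/\epsilon .
\]
\end{enumerate}
\end{thm}

\begin{rem}
By \eqref{eq:L}, $L_d(\tau)$ is within constant factors of $d\ln(1+\tau/d)$. Take setting (C) with $d_2\ge d/2$, $B_p\ge2B_0$ and $1\le B_r\le HB_p$. Then the exponents in Theorems~\ref{thm:rlupper} and~\ref{thm:rllower} are both of order
\[
d\ln\Big(1+\frac{H^2B_p}{d\,\epsilon}\Big).
\]
\end{rem}

The lower bound involves the excess $B_p-B_0$. The next result shows that it cannot involve $B_p$ alone: when the excess vanishes, the transitions belong to a random feature model.

\begin{prop}\label{prop:min}
Assumption~\ref{assu} implies $B_p\ge B_0$. If $B_p=B_0$, then for all $h$, $j$ and measurable $V:\bS\to[0,1]$ there is a function $b$ with $0\le b\le2B_0$ such that
\[
(\bP_hV)(z,j)=\int b(\omega)\,\sigma(\omega\cdot z)\rmd\nu(\omega).
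\]
\end{prop}

\begin{cor}\label{cor}
Fix $H\ge6$, $B_r\ge1$, $0<\epsilon\le cH$ and $\kappa\ge1$, and let $B_p=\kappa B_0$. Consider setting (F) with two actions, or setting (C) with $d_1=d_2$. As $d\to\infty$, the number of queries needed to find, with probability $3/4$, a policy that is $\epsilon$-optimal at every state is at most polynomial in $d$ if $\kappa=1$, and is $\exp(\Theta(\sqrt d))$ if $\kappa>1$.
\end{cor}

\begin{rem}
The error bound of \cite{LHE} has no explicit dependence on $d$. By Proposition~\ref{prop:min}, in the Barron setting it depends on $d$ through $B_p\ge\sqrt{2\pi(d-1)}$. In their $L^2$ analysis this dependence is only polynomial.
\end{rem}

\section{Proofs of the Upper Bounds and Supporting Propositions}

Fix $\tau\ge1$. Two smoothing operations are used in this section and the next.

On $\bR$, fix an even real Schwartz function $\chi$ with $\int\chi=1$ and $\hat\chi$ supported in $[-1,1]$, and put $\chi_\tau(w)=\tau\chi(\tau w)$. Taylor's formula gives
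\begin{equation}\label{eq:jackson}
\|F-F*\chi_\tau\|_\infty\le C\tau^{-k}\|F^{(k)}\|_\infty,\qquad k=1,2 .
\end{equation}

On $\Sp$, let $\mathcal P$ be the Poisson integral with radius $\alpha=1-\frac12\tau^{-4}$. It is a Markov operator that multiplies harmonics of degree $l$ by $\alpha^l$. If it moves $x$ to the random point $X$, then $\EE[X\cdot x]=\alpha$, and so $\EE\|X-x\|^2=\tau^{-4}$. Therefore
\begin{equation}\label{eq:poisson}
\|\mathcal Pg-g\|_\infty\le\tau^{-2}\ \text{ for $1$-Lipschitz }g,\qquad\text{and}\qquad\alpha^{2l}\le e^{-l/\tau^4}.
\end{equation}

\subsection{Gegenbauer Coefficients in the Mercator Coordinate}

Since $t$ has density proportional to $(1-t^2)^{(d-3)/2}$, the density $W$ of $w=\artanh t$ is proportional to $\sech^{d-1}w$. Put
\[
\phi_l(w)=P_l(\tanh w),\qquad\phi_l^*=N_l\,\phi_l\,W,\qquad\text{so that}\quad\int\phi_j\phi_l^*\rmd w=\delta_{jl}.
\]
For even $l$, the function $\phi_l-1$ decays exponentially.

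\begin{lem}\label{lem:mercator}
Let $v\in L^2(\bR)$ be real. In the following, the sums run over even $l\ge2$.
\begin{enumerate}[(i)]
\item If $\hat v$ vanishes outside $[-\tau,\tau]$, then $\displaystyle\sum_l l\Big(\int v\,\phi_l^*\Big)^2\le\tau^2e^{L_d(\tau)}\|v\|_{L^2}^2$.
\item If $\hat v$ vanishes on $[-\tau,\tau]$, then $\displaystyle\sum_l\frac1l\Big(\int v\,(\phi_l-1)\Big)^2\le C\tau^4e^{-L_d(\tau)}\|v\|_{L^2}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that the Fourier transforms of the two families are proportional. Since $\partial_w=(1-t^2)\partial_t$, identity \eqref{eq:rec} reads
\begin{equation}\label{eq:r1}
\phi_l'=\gamma_l(\phi_{l-1}-\phi_{l+1}),\qquad l\ge1 .
\end{equation}
The derivative of $\phi_l^*$ is $W$ times a polynomial in $\tanh w$, so it is a finite combination of the $\phi_j^*$. The coefficient of $\phi_j^*$ is $\int\phi_j(\phi_l^*)'=-\int\phi_j'\phi_l^*$. With \eqref{eq:r1} and $\gamma_0=0$, this gives
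\begin{equation}\label{eq:r2}
W'=-\gamma_1\phi_1^*,\qquad(\phi_l^*)'=\gamma_{l-1}\phi_{l-1}^*-\gamma_{l+1}\phi_{l+1}^*,\quad l\ge1 .
\end{equation}
Fix $\xi\ne0$ and define $m_l(\xi)=\widehat{\phi_l'}(\xi)/(i\xi)$. For even $l$, this is the Fourier transform of $\phi_l-1$, and it is real. By the derivative of \eqref{eq:r1} and by \eqref{eq:r2}, both sequences $y_l=m_l(\xi)$ and $y_l=\gamma_l\widehat{\phi_l^*}(\xi)$ solve
\[
y_0=0,\qquad i\xi\,y_l=\gamma_l(y_{l-1}-y_{l+1}),\quad l\ge1 .
\]
Such a sequence is determined by $y_1$. Since $\phi_1'=\sech^2$, we conclude that
\begin{equation}\label{eq:prop}
\gamma_l\,\widehat{\phi_l^*}=\Phi\,m_l\quad\text{for all }l,\qquad\text{where }\ \Phi(\xi)=\frac{\xi^2\,\widehat W(\xi)}{\widehat{\sech^2}(\xi)} .
\end{equation}
For $a>0$, Euler's beta integral and the product formula for $\Gamma$ give
\[
\frac{\widehat{\sech^a}(\xi)}{\widehat{\sech^a}(0)}=\frac{|\Gamma((a+i\xi)/2)|^2}{\Gamma(a/2)^2}=\prod_{k\ge0}\Big(1+\frac{\xi^2}{(a+2k)^2}\Big)^{-1}.
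\]
Hence
\[
\Phi(\xi)=\frac{\xi^2}2\,\Pi(\xi),\qquad\Pi(\xi)=\prod_{k\ge0}\frac{1+\xi^2/(2+2k)^2}{1+\xi^2/(d-1+2k)^2}.
\]
As $d\ge3$, every factor is nondecreasing in $|\xi|$, and so is $\Phi$.

Next we estimate $\Pi(\tau)$. The function $F(y)=\ln(1+\tau^2/y^2)$ is decreasing and $\frac12\int_0^dF=L_d(\tau)$. For $a\ge2$,
\[
\frac12\int_a^\infty F\le\sum_{k\ge0}F(a+2k)\le\frac12\int_{a-2}^\infty F .
\]
Taking $a=2$ and $a=d-1$ yields $L_d(\tau)-\int_0^3F\le\ln\Pi(\tau)\le L_d(\tau)$. Since $\int_0^3F\le6+6\ln(1+\tau)$,
\begin{equation}\label{eq:Phi}
c\,\tau^{-4}e^{L_d(\tau)}\le\Phi(\tau)\le\tfrac12\tau^2e^{L_d(\tau)} .
\end{equation}

Finally, let $\langle\cdot,\cdot\rangle_\Phi$ be the inner product of $L^2(\Phi\rmd\xi/2\pi)$. For even $j,l\ge2$, Parseval's identity and \eqref{eq:prop} give
\[
\langle m_j,m_l\rangle_\Phi=\gamma_l\int(\phi_j-1)\phi_l^*=\gamma_l\delta_{jl}.
\]
Thus the functions $m_l/\sqrt{\gamma_l}$ are orthonormal. In case (i), $\gamma_l\int v\phi_l^*=\langle\hat v,m_l\rangle_\Phi$, and Bessel's inequality gives
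\[
\sum_l\gamma_l\Big(\int v\phi_l^*\Big)^2\le\frac1{2\pi}\int|\hat v|^2\,\Phi\le\Phi(\tau)\|v\|_{L^2}^2 .
\]
In case (ii), $\int v(\phi_l-1)=\langle\hat v/\Phi,m_l\rangle_\Phi$, and in the same way
\[
\sum_l\frac1{\gamma_l}\Big(\int v(\phi_l-1)\Big)^2\le\frac1{2\pi}\int\frac{|\hat v|^2}\Phi\le\frac{\|v\|_{L^2}^2}{\Phi(\tau)} .
\]
The lemma follows from \eqref{eq:Phi} and $l/2\le\gamma_l\le l$.
\end{proof}

In the new coordinate, $|t|-1$ becomes $\theta(w)=|\tanh w|-1$. The next lemma provides a band-limited approximation of $\theta$ and a dual certificate.

\begin{lem}\label{lem:bernstein}
There are even real functions $v_{\rm lo},v_{\rm hi}\in L^2(\bR)$ with the following properties.
\begin{enumerate}[(i)]
\item $\hat v_{\rm lo}$ vanishes outside $[-\tau-1,\tau+1]$, $\|v_{\rm lo}\|_{L^2}^2\le C\tau$, and $\|v_{\rm lo}-\theta\|_\infty\le\beta/\tau+C/\tau^2$.
\item $\hat v_{\rm hi}$ vanishes on $[-\tau,\tau]$, $\|v_{\rm hi}\|_{L^1}\le1$, $\|v_{\rm hi}\|_{L^2}\le\tau$, and $\int\theta\,v_{\rm hi}\ge\beta/\tau-C/\tau^2$.
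\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal E_\tau$ be the space of entire functions of exponential type at most $\tau$ that are real on $\bR$. Distances are taken in the uniform norm on $\bR$. By \eqref{eq:beta} and scaling, $\operatorname{dist}(|w|,\mathcal E_\tau)=\beta/\tau$. The function $F(w)=|w|-\theta(w)$ is $C^2$, with $F''=2|\tanh w|\sech^2w$ bounded. Moreover $F*\chi_\tau\in\mathcal E_\tau$ by the Paley--Wiener--Schwartz theorem. Hence \eqref{eq:jackson} gives
\begin{equation}\label{eq:dist}
|\operatorname{dist}(\theta,\mathcal E_\tau)-\beta/\tau|\le C/\tau^2 .
\end{equation}

For (i), choose $G\in\mathcal E_\tau$ with $\|G-\theta\|_\infty\le\beta/\tau+C/\tau^2$. After symmetrization $G$ is even, and $\|G\|_\infty\le C$. Put $S(w)=\sin(w/\tau)/(w/\tau)$ and $v_{\rm lo}=GS$. Then $\|v_{\rm lo}\|_{L^2}^2\le C\tau$, and $v_{\rm lo}$ has type at most $\tau+1$, which gives the support of $\hat v_{\rm lo}$. The error bound follows from
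\[
|v_{\rm lo}-\theta|\le|G-\theta|+|\theta|\,|1-S|\le|G-\theta|+2e^{-2|w|}\frac{w^2}{6\tau^2}.
\]

For (ii), note that $\theta$ and the subspace $\mathcal E_\tau\cap L^2(\bR)$ lie in $C_0(\bR)$. By \eqref{eq:dist} and the Hahn--Banach theorem, there is a signed measure $\vartheta$ with $\|\vartheta\|\le1$ that annihilates this subspace and has $\int\theta\rmd\vartheta\ge\beta/\tau-C/\tau^2$. Its Fourier transform vanishes on $[-\tau,\tau]$, and after symmetrization it is even. Let $v_{\rm hi}$ be the convolution of $\vartheta$ with the uniform density on $[-\tau^{-2},\tau^{-2}]$. The norm bounds follow from Young's inequality. Since $\theta$ is $1$-Lipschitz, the convolution changes its integral by at most $\tau^{-2}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

For a function $\psi$ with $\EE\psi(t)^2<\infty$, write $(\Psi f)(u)=\int\psi(u\cdot x)f(x)\rmd\nu(x)$. We construct $\psi$ such that
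\begin{equation}\label{eq:psi}
\EE\psi(t)^2\le M:=Cd\,\tau^{23}e^{L_d(\tau)},\qquad\|\Psi f-f\|_\infty\le\Big(\frac\beta{2\tau}+\frac C{\tau^2}\Big)\|f\|_\cB\quad\text{for all }f\in\cB .
\end{equation}
Part (i) then follows from $\|\Psi f\|_\infty\le\sqrt M\,\|f\|_2$.

Define the continuous function
\[
g(t)=\tfrac12\big(t+1+v_{\rm lo}(\artanh t)\big),\qquad t\in[-1,1].
\]
Since $\sigma(t)=\frac12(t+|t|)$, Lemma~\ref{lem:bernstein}(i) gives $\|g-\sigma\|_\infty\le\beta/(2\tau)+C/\tau^2$ on $[-1,1]$. The coefficients $a_l=N_l\EE[g(t)P_l(t)]$ satisfy $|a_0|\le C$, $a_1=\frac12$, $a_l=0$ for odd $l\ge3$, and $a_l=\frac12\int v_{\rm lo}\phi_l^*$ for even $l\ge2$. We apply Lemma~\ref{lem:mercator}(i) with $\tau+1$ in place of $\tau$. As $L_d$ is $\frac\pi2$-Lipschitz,
\[
\sum_{l\ge0}a_l^2\le C\tau^3e^{L_d(\tau)} .
\]
The series $g_\alpha=\sum_l\alpha^la_lP_l$ converges uniformly, and $\omega\mapsto g_\alpha(u\cdot\omega)$ is the image under $\mathcal P$ of $\omega\mapsto g(u\cdot\omega)$. Since $\mathcal P$ is a contraction in the uniform norm, \eqref{eq:poisson} gives
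\[
\|g_\alpha-\sigma\|_\infty\le\|g-\sigma\|_\infty+\tau^{-2}.
\]
Now set
\[
\psi=\sum_{l:\,\lambda_l\ne0}\frac{\alpha^la_l}{\lambda_l}\,P_l .
\]
By \eqref{eq:s} and \eqref{eq:poisson},
\[
\EE\psi(t)^2=\sum_{l:\,\lambda_l\ne0}\frac{\alpha^{2l}a_l^2}{s_l}\le Cd\,\sup_l\big[(1+l)^5e^{-l/\tau^4}\big]\sum_la_l^2\le Cd\,\tau^{23}e^{L_d(\tau)} .
\]
Because $a_l=0$ whenever $\lambda_l=0$, formula \eqref{eq:FH} gives $\int\psi(u\cdot x)\sigma(\omega\cdot x)\rmd\nu(x)=g_\alpha(u\cdot\omega)$. Integrating in $\omega$ against a measure that represents $f$ proves \eqref{eq:psi}.

To prove part (ii), we replace the integral defining $\Psi$ by a sample average. The kernel $\psi$ may have heavy tails, so we clip it.

\begin{lem}\label{lem:sample}
Let $\psi$ be any function with $\EE\psi(t)^2\le M$, where $M\ge1$, and let $\eta\in(0,1]$. Let $\bar\psi$ be $\psi$ clipped to $[-M/\eta,M/\eta]$. Fix an $\eta$-net $U$ of $\Sp$ with $|U|\le(3/\eta)^d$, and let $u(x)$ be the point of $U$ nearest to $x$, with ties broken in a fixed order. With $x_i$ and $\zeta_i$ as in Proposition~\ref{prop:upper}, put
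\[
c_i(x)=\frac1n\,\bar\psi(u(x)\cdot x_i).
\]
If $n\ge CM\eta^{-2}[d\ln(3M/\eta)+\ln(1/\delta)]$, then with probability at least $1-\delta$,
\[
\Big\|\sum_i(f(x_i)+\zeta_i)\,c_i-f\Big\|_\infty\le\|\Psi f-f\|_\infty+5\eta\|f\|_\cB+s\eta\qquad\text{for all }f\in\cB .
\]
\end{lem}

\begin{proof}
Let $T=M/\eta$, so that $\EE|\psi-\bar\psi|\le M/T=\eta$. Fix $u\in U$ and $\omega\in\Sp$. The variables $\bar\psi(u\cdot x_i)\sigma(\omega\cdot x_i)$ are bounded by $T$ and have second moment at most $M$. By Bernstein's inequality, their average is within $\eta$ of its mean, except with probability $2\exp(-cn\eta^2/M)$. The average and its mean are both $T$-Lipschitz in $\omega$. Take a union bound over $u\in U$ and over $\omega$ in an $(\eta/T)$-net of size at most $(3T/\eta)^d$. With probability at least $1-\delta/3$,
\[
\Big|\sum_ic_i(u)\sigma(\omega\cdot x_i)-\int\psi(u\cdot x)\sigma(\omega\cdot x)\rmd\nu(x)\Big|\le4\eta\qquad\text{for all }u\in U,\ \omega\in\Sp .
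\]
Integrating in $\omega$ gives $|\sum_ic_i(u)f(x_i)-(\Psi f)(u)|\le4\eta\|f\|_\cB$ for all $f\in\cB$. Passing from $u(x)$ to $x$ changes $f$ by at most $\eta\|f\|_\cB$.

The variables $\bar\psi(u\cdot x_i)^2$ lie in $[0,T^2]$ and have mean at most $M$. Again by Bernstein's inequality, their average exceeds $2M$ with probability at most $\exp(-cnM/T^2)=\exp(-cn\eta^2/M)$. So with probability at least $1-\delta/3$, we have $\sum_ic_i(u)^2\le2M/n$ for all $u\in U$. Given such points, with probability at least $1-\delta/3$,
\[
\max_{u\in U}\Big|\sum_ic_i(u)\zeta_i\Big|\le s\sqrt{\frac{4M}n\ln\frac{6|U|}\delta}\le s\eta .\qedhere
\]
\end{proof}

Apply the lemma to the kernel in \eqref{eq:psi} with $\eta=\tau^{-2}$. Since $L_d(\tau)\le\pi\tau/2$, we have $\ln(3M/\eta)\le C\tau\ln d$. The condition on $n$ in part (ii) therefore implies the one in the lemma, and Proposition~\ref{prop:upper} is proved.

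\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}

For any absolute constant $C$ there is another, $C_1$, such that
\begin{equation}\label{eq:invert}
\begin{aligned}
\tau=\frac\beta{2\epsilon}+C_1&\quad\Longrightarrow\quad\frac\beta{2\tau}+\frac C{\tau^2}\le\epsilon,\\
\tau=\frac\beta{2\epsilon}-C_1\ge\frac\beta{4\epsilon}&\quad\Longrightarrow\quad\frac\beta{2\tau}-\frac C{\tau^2}\ge\epsilon .
\end{aligned}
\end{equation}
Indeed, each conclusion is equivalent to $C\le C_1\epsilon\tau$, and $\epsilon\tau\ge\beta/4$ in both cases. For either choice, $L_d(\tau)$ differs from $L_d(\beta/(2\epsilon))$ by at most $\pi C_1/2$.

Take the first choice, and apply Proposition~\ref{prop:upper}(ii) with $\delta=1/4$. With $s=1$ this bounds $n_{\rm noisy}$. With $s=0$, any realization of the points for which the conclusion holds gives a deterministic algorithm, which bounds $n_{\rm exact}$. For the same points, the choice $f(x)=\sigma(\omega\cdot x)$ gives
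\[
\Big|\sum_ic_i(x)\,\sigma(\omega\cdot x_i)-\sigma(\omega\cdot x)\Big|\le\epsilon\qquad\text{for all }x,\omega\in\Sp .
\]
Now integrate in $x$ against a measure $\mu$ with $\|\mu\|\le1$. This shows that $f_\mu$ is within $\epsilon$ of the span of the neurons $\omega\mapsto\sigma(\omega\cdot x_i)$, which bounds $n_{\rm lin}$.

\subsection{Proof of Theorem \ref{thm:rlupper}}

Condition on $V_{h+1}$, which is independent of the samples at step $h$. The function $(\mathcal T_hV_{h+1})(\,\cdot\,,j)$ has Barron norm at most $R$. The errors $r_i+V_{h+1}(x_i')-(\mathcal T_hV_{h+1})(z_i,j)$ are conditionally independent and centered, and each ranges over an interval of length at most $H$. We may therefore take $s=H$, and $H\le R$ because $B_p\ge1$.

Apply Proposition~\ref{prop:upper}(ii) with failure probability $\delta/(HJ)$. By \eqref{eq:invert} with $\epsilon/(2HR)$ in place of $\epsilon$, the choice $\tau=\beta HR/\epsilon+C_1$ gives, with probability at least $1-\delta$,
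\begin{equation}\label{eq:onestep}
\|Q_h-\mathcal T_hV_{h+1}\|_\infty\le\frac\epsilon{2H}\qquad\text{for all }h\in[H].
\end{equation}
Here truncation does not increase the error, since $0\le\mathcal T_hV_{h+1}\le H-h+1$. The Bellman equations and the definition of $\hat\pi$ then give
\[
\|V_h^*-V_h\|_\infty\le\|V_{h+1}^*-V_{h+1}\|_\infty+\frac\epsilon{2H},\qquad
\|V_h^{\hat\pi}-V_h\|_\infty\le\|V_{h+1}^{\hat\pi}-V_{h+1}\|_\infty+\frac\epsilon{2H}.
\]
Hence $\|V_1^*-V_1^{\hat\pi}\|_\infty\le\epsilon$. The algorithm makes $HJn$ queries and $\tau\le CHR/\epsilon$, which gives the stated count.

\subsection{Proof of Proposition \ref{prop:min} and Corollary \ref{cor}}

Taking $V=1$ in \eqref{eq:backup} and using \eqref{eq:B0} gives $B_0\le B_p$.

Suppose that $B_p=B_0$ and $0\le V\le1$. Let $\mu$ and $\mu'$ be measures of least norm representing $(\bP_hV)(\,\cdot\,,j)$ and $(\bP_h(1-V))(\,\cdot\,,j)$. By \eqref{eq:backup}, $\|\mu\|+\|\mu'\|\le B_0$. On the other hand, $\mu+\mu'$ represents the constant $1$, so its total mass is $B_0$. Both measures are therefore nonnegative. The measure $\mu+\mu'-B_0\nu$ represents $0$, and $\lambda_l\ne0$ for every even $l$. By \eqref{eq:FH}, it annihilates all even harmonics, so its even part is zero. Thus $\mu+\mu'$ and its reflection add up to $2B_0\nu$, and $0\le\mu\le2B_0\nu$. This proves the proposition.

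In Corollary~\ref{cor}, the case $\kappa>1$ follows from \eqref{eq:B0} and Theorems~\ref{thm:rlupper} and~\ref{thm:rllower}, since the argument of $L$ is of order $\sqrt d$ in both. Let $\kappa=1$, and let $f=(\bP_hV_{h+1})(\,\cdot\,,j)$. Take $\psi=\sum_{l\le K}N_lP_l$, for which $\Psi$ is the projection onto harmonics of degree at most $K$ and $\EE\psi(t)^2=\sum_{l\le K}N_l\le(d+1)^K$. By Proposition~\ref{prop:min}, the Cauchy--Schwarz inequality and \eqref{eq:s},
\[
\|\Psi f-f\|_\infty\le2HB_0\Big(\sum_{l>K}s_l\Big)^{1/2}\le CHK^{-1/4}.
\]
Choose $K=\lceil C(H^2/\epsilon)^4\rceil$ and $\eta=c\epsilon/(H^2B_0)$. Then Lemma~\ref{lem:sample} estimates $f$ within $\epsilon/(4H)$ from a number of samples polynomial in $d$. The rewards are observed separately. Proposition~\ref{prop:upper}(ii) with $\tau=CHB_r/\epsilon$ estimates them within $\epsilon/(4H)$, also at a cost polynomial in $d$. Using the sum of the two estimates in Algorithm~1 gives \eqref{eq:onestep}, and the argument of the previous subsection applies.

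\section{Lower Bounds on the Sample Complexity}

All the lower bounds use one family of functions. Each has a peak at a point $u$, and the measure that generates it is nearly invisible to any fixed test function when $u$ is random.

\begin{prop}\label{prop:hard}
Let $\tau\ge1$ and $D=C\tau^{10}e^{-L_d(\tau)}$. There are signed measures $\{\mu_u\}_{u\in\Sp}$ with $\|\mu_u\|\le1$ such that the functions $f_u=f_{\mu_u}$ satisfy
\begin{equation}\label{eq:peak}
f_u(u)\ge\frac\beta{2\tau}-\frac C{\tau^2},\qquad\|f_u\|_\infty\le\frac C\tau,
\end{equation}
and such that
\begin{equation}\label{eq:hidden}
\int\Big(\int g\rmd\mu_u\Big)^2\rmd\nu(u)\le D\,\|g\|_2^2\qquad\text{for all }g\in C(\Sp).
\end{equation}
In particular, $\int f_u(x)^2\rmd\nu(u)\le D/(2d)$ for every $x\in\Sp$.
\end{prop}

\begin{proof}
Let $e$ be uniform on the unit sphere of $u^\perp$, and define $\mu_u^0$ and $\mu_u$ by
\[
\int g\rmd\mu_u^0=\int_\bR\EE\,g(u\tanh w+e\sech w)\,v_{\rm hi}(w)\rmd w,\qquad\int g\rmd\mu_u=\int\mathcal Pg\rmd\mu_u^0 .
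\]
Both have norm at most $1$. Let $f_u^0=f_{\mu_u^0}$. By \eqref{eq:poisson}, $\|f_u-f_u^0\|_\infty\le\tau^{-2}$, so it suffices to prove \eqref{eq:peak} for $f_u^0$.

The function $v_{\rm hi}$ is even and has integral zero. Hence $f_u^0(u)=\frac12\int\theta\,v_{\rm hi}$, and the first inequality follows from Lemma~\ref{lem:bernstein}(ii). For the second, write $f_u^0(x)=\int F_x\,v_{\rm hi}$ with
\[
F_x(w)=\EE\,\sigma\big(x\cdot(u\tanh w+e\sech w)\big).
\]
The curve $w\mapsto u\tanh w+e\sech w$ has speed $\sech w\le1$, so $F_x$ is bounded and $1$-Lipschitz. Since $\chi_\tau*v_{\rm hi}=0$, we have $f_u^0(x)=\int(F_x-F_x*\chi_\tau)\,v_{\rm hi}$. By \eqref{eq:jackson}, this is at most $C/\tau$ in absolute value.

The average of a harmonic $Y$ of degree $l$ over the rotations fixing $u$ is $\omega\mapsto Y(u)P_l(u\cdot\omega)$. Therefore
\[
\int Y\rmd\mu_u=\Lambda_l\,Y(u),\qquad\Lambda_l=\alpha^l\int\phi_l\,v_{\rm hi}.
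\]
We have $\Lambda_l=0$ for $l=0$ and for odd $l$. For even $l\ge2$, we may replace $\phi_l$ by $\phi_l-1$. Lemma~\ref{lem:mercator}(ii) and \eqref{eq:poisson} then give
\[
\Lambda_l^2\le l\,e^{-l/\tau^4}\cdot C\tau^4e^{-L_d(\tau)}\cdot\tau^2\le D .
\]
This proves \eqref{eq:hidden} for polynomials, and the general case follows by uniform approximation. The last claim is the case $g(\omega)=\sigma(\omega\cdot x)$, for which $\|g\|_2^2=1/(2d)$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}

For small $\epsilon_0$, the second choice in \eqref{eq:invert} gives a $\tau\ge1$ with $f_u(u)\ge\epsilon+2\tau^{-2}$. We show that each of the three quantities is at least $1/(\tau^4D)$, which is at least $c\,\epsilon^{14}\exp L_d(\beta/(2\epsilon))$.

\medskip
\noindent\textbf{Linear approximation.} Suppose that a subspace $E\subset C(\Sp)$ of dimension $n$ is within $\epsilon$ of every neuron. Let $g_1,\dots,g_n$ be a basis of $E$ that is orthonormal in $L^2(\nu)$. By \eqref{eq:hidden}, some $u$ satisfies $\sum_i(\int g_i\rmd\mu_u)^2\le nD$. Choose $g\in E$ within $\epsilon$ of $\omega\mapsto\sigma(\omega\cdot u)$. Then $\|g\|_2\le2$, and
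\[
\epsilon+2\tau^{-2}\le\int\sigma(\omega\cdot u)\rmd\mu_u(\omega)\le\epsilon+\int g\rmd\mu_u\le\epsilon+2\sqrt{nD}.
\]
Hence $n\ge1/(\tau^4D)$.

\medskip
\noindent\textbf{Exact values.} Let $x_1,\dots,x_n$ be the points that a deterministic algorithm queries when $f=0$, and let $E$ be the span of the functions $\omega\mapsto\sigma(\omega\cdot x_i)$. If $n<1/(\tau^4D)$, then some neuron $\omega\mapsto\sigma(\omega\cdot u)$ is at distance greater than $\epsilon$ from $E$. The Hahn--Banach theorem provides $\mu$ with $\|\mu\|=1$, $f_\mu(x_i)=0$ for all $i$, and $f_\mu(u)>\epsilon$. The algorithm returns the same output for $f_\mu$ and $-f_\mu$, so it fails on one of them.

\medskip
\noindent\textbf{Noisy values.} Let $\mathbf P_f$ be the joint law of the algorithm's internal randomness and its observations when the target is $f$, and let $\mathbf E_0$ denote expectation under $\mathbf P_0$. By the chain rule,
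\[
\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_{\pm f_u})=\frac12\,\mathbf E_0\sum_{i=1}^nf_u(x_i)^2 .
\]
The average of this quantity over $u$ is at most $nD/(4d)$. If $nD\le1$, it is at most $1/12$ for some $u$. By Pinsker's inequality, $\mathbf P_{f_u}$ and $\mathbf P_{-f_u}$ are then at total variation distance at most $2/\sqrt{24}<\frac12$. For a successful algorithm, however, the event $\hat f(u)>0$ has probability at least $\frac34$ under the first law and at most $\frac14$ under the second. Hence $n>1/D$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:rllower}}

In both constructions, every transition leads to one of two states, with probabilities $q(z)$ and $1-q(z)$. Such a transition satisfies Assumption~\ref{assu} whenever
\begin{equation}\label{eq:two}
\|q\|_\cB+\|1-q\|_\cB\le B_p .
\end{equation}
To see this, let $\rho$ give the two states masses proportional to these two norms. The reward is always $\sigma(z_1)$, where $z_1$ is the first coordinate of $z$, and its norm is at most $1$. We put $\eta=\Delta/4\ge1$, so that $B_0+2+2\eta\le B_p$. We will use the bound
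\[
\mathrm{KL}\big(\mathrm{Ber}(q_0)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(q-q_0)^2}{q(1-q)} .
\]

\medskip
\noindent\textbf{Continuous actions.} Apply Proposition~\ref{prop:hard} in dimension $d_2$, with $\tau=c_0H^2\Delta/\epsilon$. Its integral representation extends $f_u$ to a positively homogeneous function on $\bR^{d_2}$. Write $z=(z',z'')\in\bR^{d_1}\times\bR^{d_2}$. The function $z\mapsto f_u(z'')$ then belongs to $\cB_1$ on $\Sp$.

The constant $c_0$ is fixed below. Once it is fixed, the condition $\epsilon\le cH$ makes $\tau/(\eta H)$ as large as we wish. By \eqref{eq:peak}, we may therefore assume that
\[
\tau\ge\eta H,\qquad\eta\|f_u\|_\infty\le\frac1{2H},\qquad f_u(u)\ge\frac\beta{4\tau}.
\]
Let $e_1$ be the first unit vector. In the MDP indexed by $u$, the next state is $e_1$ with probability
\[
q_u(z)=\frac1H+\Big(1-\frac2H\Big)\sigma(z_1)+\eta f_u(z'')\in\Big[\frac1{2H},\,1-\frac1{2H}\Big],
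\]
and is $0$ otherwise. The left side of \eqref{eq:two} is at most $B_0+2+2\eta$, so Assumption~\ref{assu} holds. The reference MDP is obtained by deleting the term $\eta f_u$.

At state $e_1$ the reward is $1$, and the process stays there with probability $1-1/H$ under every action. At state $0$ the reward is $0$, and action $a$ leads to $e_1$ with probability $1/H+\eta f_u(a)\le2/H$. By backward induction, $G_h=V_h^*(e_1)-V_h^*(0)$ is nonnegative and
\[
G_h\ge1+(1-3/H)\,G_{h+1}.
\]
Since $(1-3/H)^H\ge1/64$ for $H\ge6$, we get $G_{h+1}\ge(H-h)/64$. Likewise, any policy started at $0$ is at $0$ at step $h$ with probability at least $1/64$.

For a policy $\pi$, let $\bar\pi$ be the average of the distributions $\pi_h(\,\cdot\cond0)$ over $h\le H/2$. Summing the gaps $V_h^*-Q_h^*$ along a trajectory $(S_h,A_h)$ of $\pi$ gives
\begin{align*}
V_1^*(0)-V_1^\pi(0)&=\sum_{h=1}^H\eta\,G_{h+1}\,\EE_\pi\Big[\mathbf 1_{\{S_h=0\}}\Big(\max_{a\in\bA}f_u(a)-f_u(A_h)\Big)\Big]\\
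&\ge c_1\eta H^2\Big(f_u(u)-\int f_u\rmd\bar\pi\Big),
\end{align*}
with an absolute constant $c_1>0$. The inequality uses that every term of the sum is nonnegative. Fix $c_0<c_1\beta/32$. Then $\pi$ is not $\epsilon$-optimal at $0$ whenever
\begin{equation}\label{eq:miss}
\int f_u\rmd\bar\pi\le\frac\beta{8\tau}.
\end{equation}

Now draw $u$ uniformly. If the algorithm is run on the reference MDP, its output is independent of $u$. By Proposition~\ref{prop:hard} and Jensen's inequality, $\EE(\int f_u\rmd\bar\pi)^2\le D$. So \eqref{eq:miss} holds with probability at least $1-C\tau^2D$.

Compare this with running the algorithm on the MDP indexed by $u$. The rewards are the same, and $q_u(1-q_u)\ge1/(4H)$. The divergence between the two joint laws of $u$ and the algorithm's history is therefore at most
\[
4H\eta^2\,\mathbf E_0\sum_{i\le N}\EE_u f_u(z_i'')^2\le4H\eta^2ND\le4\tau^2ND,
\]
where $\mathbf E_0$ refers to the reference MDP. If $\tau^2ND$ is below a small absolute constant, Pinsker's inequality shows that \eqref{eq:miss} has probability greater than $\frac12$ in the second experiment as well. The algorithm then fails with probability greater than $\frac12$ for some $u$. Hence $N\ge c/(\tau^2D)$, which is (i).

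\medskip
\noindent\textbf{Two actions.} Apply Proposition~\ref{prop:hard} in dimension $d$, with $\tau=c_0H\Delta/\epsilon$ and $c_0\le\beta/32$. As above, we may assume that $\tau\ge\eta$, $\eta\|f_u\|_\infty\le\frac14$ and $f_u(u)\ge\beta/(4\tau)$. Label the actions $a=\pm1$.

The MDP is indexed by $u$ and a sign $\varsigma$. The next state is always $e_1$ or $-e_1$. At step $1$, the probability of $e_1$ is $\frac12+\varsigma a\eta f_u(x)$. At later steps it is $\frac12(1+x_1)$, so both states are absorbing. The function $x_1=\sigma(x_1)-\sigma(-x_1)$ has norm at most $2$, so \eqref{eq:two} holds at every step.

At state $u$ and step $1$, action $\varsigma$ is better than action $-\varsigma$ by
\[
2(H-1)\,\eta f_u(u)\ge\frac{(H-1)\eta\beta}{2\tau}>2\epsilon .
\]
A policy that is $\epsilon$-optimal at $u$ must therefore give action $\varsigma$ probability greater than $\frac12$. The divergence from the reference MDP, in which the term $\varsigma a\eta f_u$ is deleted, is at most $6\eta^2\,\mathbf E_0\sum_if_u(x_i)^2$ for both signs. For some $u$ this is at most $6\tau^2ND$. As in the proof for noisy values, the sign can be identified with probability $\frac34$ only if $N\ge c/(\tau^2D)$. This proves (ii).

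\section{Conclusion and Discussion}

We have determined, up to polynomial factors, the sample complexity of $L^\infty$ estimation in the Barron space without bias on the sphere. The optimal error decreases like $\pi\beta/(4\ln n)$ until $n$ is exponential in $d$, and like $n^{-1/d}$ afterwards. For the decision processes of \cite{LHE} with density norms of the smallest possible order, one can remove both the concentration assumption and the finiteness of the action space. The cost of doing so is $\exp(\Theta(\sqrt d))$ samples once the norm bound exceeds its minimum by a constant factor.

Several questions remain. Firstly, Theorem~\ref{thm:main} gives no lower bound for randomized algorithms with exact function values, because the function that defeats a deterministic algorithm depends on its query points. Secondly, the exponents in Theorems~\ref{thm:rlupper} and~\ref{thm:rllower} agree only up to a constant for continuous actions, and up to a factor of order $H$ for finite actions. Thirdly, we have not determined the complexity in the window $0<B_p-B_0\ll\sqrt d$, where the transition of Corollary~\ref{cor} takes place. Finally, our results count samples only. Algorithm~1 maximizes over the actions by search, and we do not know whether its running time can be brought down to the order of its sample size.

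\end{document}
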